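# The Price of Quadratic Stability in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz, orthogonal and other stable recurrent units prevent exploding gradients by never increasing a Euclidean distance between hidden states. We determine what this constraint costs in hidden dimension. We give an explicit language of binary sequences of length $T$ that an ordinary recurrent unit recognizes with $O(\log T)$ hidden coordinates. Every stable unit with polynomial gain needs $T^{2/3}$ coordinates for it, up to logarithmic factors. The bound holds for arbitrary nonlinear, time-varying cells, and a matching construction works for every automaton with polynomially many states. More generally, with width $N$, $p$ bits of dynamic range and $d$ input bits per step, the worst-case horizon of a stable unit is $p\sqrt N(1+pN/d)$, up to logarithmic factors. The cost is due to the quadratic Lyapunov function: it disappears when stability is imposed in the maximum norm.

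## 1 Introduction

A recurrent neural network (RNN) must carry information across many steps without letting perturbations grow. The tension between these requirements underlies the vanishing and exploding gradients problem (Bengio et al., 1994). A common remedy is to build stability into the architecture and then make the decay very slow. The Lipschitz RNN of Erichson et al. (2021) is a clear example. It is the system

$$
\dot h = Ah+\tanh(Wh+Ux+b),\qquad y=Dh. \tag{1}
$$

Write $A^{\rm sym}=\frac12(A+A^T)$. Under the first stability criterion of that paper, the number

$$
\mu=\lambda_{\max}(A^{\rm sym})+\|W\| \tag{2}
$$

is negative, so two trajectories with the same input approach each other. A symmetric-skew parameterization then keeps the decay rates small. The aim is a unit that is stable, has long memory, and remains expressive.

We ask whether these three properties are compatible. Miller & Hardt (2019) raised the same question as the "price of stability". They showed that a contraction with a fixed rate forgets its past, but this says nothing when the rate is tuned to the sequence length. Universal approximation theorems show that stable units can represent any system with fading memory, but they allow the width to grow freely. Neither result tells us whether a stable unit of modest width can do what an unconstrained unit of modest width does.

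We show that it cannot. A stable unit can store information without loss, but updating that information nonlinearly uses up distance between hidden states, at a rate set by the width.

Our contributions are the following.

- In Section 3, we prove a *width lower bound for all stable recurrent units* (Theorem 1). The cell may be any nonexpansive map, of any depth, and may change at every step. No complexity-theoretic assumption is used.
- In Section 4, we give a *matching construction* for every finite automaton (Theorem 2). The optimal width is $\min\{T^2,(dT)^{2/3}\}$ up to logarithmic factors (Corollary 1). In the maximum norm, logarithmic width suffices (Proposition 1).
- In Section 5, we apply the bound to *the unit (1), general quadratic Lyapunov functions, and deep stacks*. For instance, a Lipschitz RNN of width $T^{2/3-\delta}$ needs a gain of $\exp(T^{\Omega(\delta)})$ on our task.

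## 2 Related Work

**Stable recurrent units.** Euclidean nonexpansiveness, possibly after a linear change of coordinates, is shared by orthogonal and unitary RNNs with 1-Lipschitz activations (Arjovsky et al., 2016), the stable models of Miller & Hardt (2019), and contracting recurrent equilibrium networks (Revay et al., 2024). Stable models are universal for systems with fading memory (Boyd & Chua, 1985; Grigoryeva & Ortega, 2018). Known limitations mostly concern how fast memory decays (Miller & Hardt, 2019; Wang et al., 2024). Our lower bound applies even when there is no decay at all.

**State tracking.** Simulating automata is a standard test of expressivity. Merrill et al. (2024; 2026) separate linear from nonlinear RNNs under conjectures in circuit complexity, and Chung et al. (2026) study error accumulation in affine trackers. Dimension bounds for quantum automata (Nayak, 1999) also rely on linearity. For a general nonlinear cell, counting states only shows that $Np$ is at least of order $\log|Q|$, where $Q$ is the state set. In our setting that permits constant width. We know of no earlier bound that forces a nonlinear stable cell to have polynomial width on a task with logarithmic memory. Bubeck & Sellke (2021) prove a size requirement of a similar flavor for Lipschitz interpolation of noisy data.

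**Metric geometry.** The rate $1/\sqrt N$ comes from the bound of Welch (1974) on nearly orthogonal vectors. That bound would suffice if each automaton state had a single hidden representative. The difficulty is that the hidden state may depend on the whole history. We handle this with an encoding argument in the spirit of Larsen & Nelson (2017), combined with Sudakov's inequality, chaining, and Maurey's sampling method (Pisier, 1981). A related entropy estimate appears in Talagrand's (1992) minoration for Gaussian chaos. The upper bound uses random codes and Kirszbraun's theorem, as in Johnson & Lindenstrauss (1984).

## 3 Width Analysis of Stable Recurrent Units

Logarithms are in base two. Unmarked norms are Euclidean for vectors and spectral for matrices.

A *recurrent model of width $N$* consists of an initial state $h_0\in\mathbb R^N$ and updates $h_t=\Phi_t(h_{t-1},x_t)$, with tokens $x_t\in\{0,1\}^d$. We write $h(w)$ for the state reached after the word $w$.

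**Definition 1.** A recurrent model is *nonexpansive* if, for all $t,x,h,h'$,

$$
\|\Phi_t(h,x)-\Phi_t(h',x)\|\le\|h-h'\|. \tag{3}
$$

With unlimited resolution, one real number could store the entire input. We therefore measure how finely the hidden state must be read. Consider a deterministic finite automaton, and let $q(w)$ be its state after the word $w$.

**Definition 2.** A model *recognizes* the automaton at length $T$ *with $p$ bits* if, for some $R>0$,

1. $\|h(w)-h(w')\|\le R$ for all words $w,w'$ of the same length $t\le T$, and
2. $\|h(w)-h(w')\|\ge2^{-p}R$ whenever $w,w'$ have length $T$ and exactly one is accepted.

The model *tracks* the automaton if the second inequality holds for all words of the same length $t\le T$ with $q(w)\ne q(w')$.

The model computes in exact real arithmetic, and $p$ only measures its dynamic range. Suppose that changing one token moves the state of a nonexpansive model by at most $L_{\rm in}$, and that an $L_{\rm out}$-Lipschitz readout separates the two classes by $1$. Then we may take $2^p=TL_{\rm in}L_{\rm out}$. Thus polynomial gain corresponds to $p=O(\log T)$.

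Our hard task is the repeated evaluation of polynomials whose coefficients arrive as input.

**Definition 3.** The *Horner automaton* $\mathcal H_{s,d}$ has two registers $z,a$ in the field $\mathbb F$ with $2^s$ elements, both initially zero. It reads a bit stream, $d$ bits per step. An instruction consists of a start bit $1$, a flag bit, and $s$ bits encoding some $\gamma\in\mathbb F$. Zeros between instructions are ignored. Each instruction performs

$$
a\leftarrow az+\gamma,\qquad\text{and then, if the flag is set,}\qquad (z,a)\leftarrow(a,0).
$$

The automaton accepts when $z=0$.

Including a partly read instruction, the state of $\mathcal H_{s,d}$ consists of $3s+1$ bits. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N,T\ge2$, $d\ge1$ and $C\log T\le s\le p$. If a nonexpansive model of width $N$ recognizes $\mathcal H_{s,d}$ at length $T$ with $p$ bits, then*

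$$
T\le C\,p\sqrt N\left(1+\frac{pN}{d}\right)\log^3N. \tag{4}
$$

For binary input and $s,p=\Theta(\log T)$, this gives $N=\Omega(T^{2/3}/\log^{10/3}T)$, although the automaton has only $O(\log T)$ bits of state. The automaton has to grow with $T$, since any fixed automaton can be placed on the vertices of a regular simplex.

The factors in (4) have a simple meaning. A unit can postpone an update for about $1+pN/d$ steps by storing the raw input. When it does update, its signal shrinks by a factor of about $1-1/\sqrt N$. After about $p\sqrt N$ updates, the dynamic range is exhausted. The theorem says that no encoding of the history does substantially better.

The proof is in Appendix A.1. It follows the radius of the smallest ball that contains hidden states with many different values of $z$. If this radius stays almost constant, then a randomly chosen polynomial makes the Gram matrix of those states nearly orthogonal to its previous value. However, (3) makes the entries of that matrix essentially nondecreasing. Both can hold for only $O(\log N)$ consecutive polynomials.

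## 4 Buffered Codes for Stable State Tracking

The interpretation above suggests a construction. Half of the coordinates form a buffer for recent tokens. The other half hold a codeword for the automaton state at the time the buffer was last emptied. Writing to the buffer is a translation, so it preserves distances. Emptying the buffer replaces one codeword by another. The codewords are almost equidistant, so this step is nonexpansive after a slight shrinkage.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider any automaton over $\{0,1\}^d$ with $|Q|\ge2$ states. Suppose that $T\ge2$, $N\ge C\log|Q|$, $p\ge C\log(NT)$, and*

$$
T\le c\,p\sqrt{\frac{N}{\log|Q|}}\left(1+\frac{pN}{d}\right). \tag{5}
$$

*Then a model of width $N$ tracks the automaton up to length $T$ with $p$ bits. Its cell is time-invariant and is a contraction with factor $1-\frac1{2T}$.*

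The two theorems agree up to logarithmic factors in $N$, $p$ and $d$ simultaneously. They determine the worst-case price of stability.

**Corollary 1.** *Fix a sufficiently large constant $\kappa$, and let $p=\kappa\log T$. Let $N^*$ be the least width at which every automaton over $\{0,1\}^d$ with at most $T^\kappa$ states can be tracked up to length $T$ by a nonexpansive model with $p$ bits. Then, up to factors polylogarithmic in $T$,*

$$
N^*=\min\{T^2,\ (dT)^{2/3}\}.
$$

For large tokens, the required width is quadratic in $T$. This exceeds even the $O(T\log T)$ bits needed to record every state the automaton has visited.

One might suspect that bounded gradients are themselves the obstacle. The following elementary observation shows that they are not.

**Proposition 1.** *Suppose that an automaton has $n$ state bits and that its transition function has a Boolean circuit with $m$ gates. Then it is tracked at every length, with $\frac12\log n$ bits, by a ReLU cell of width $n$ with $O(n+m)$ neurons that is nonexpansive in the maximum norm. For every input sequence and all $t'\le t$, the map $h_{t'}\mapsto h_t$ has Euclidean Lipschitz constant at most $\sqrt n$.*

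For $\mathcal H_{s,1}$ with $s=\Theta(\log T)$, this cell has width $O(\log T)$ and polylogarithmically many neurons. The choice of norm in the stability condition therefore changes the required width exponentially. This supports the use of non-Euclidean contractions, as advocated for implicit networks by Jafarpour et al. (2021). The proofs for this section are in Appendix A.2.

## 5 Continuous-time and Deep Recurrent Units

Many architectures satisfy (3) only after a change of coordinates, or only approximately. Such deviations can be absorbed into $p$. Below, $\Delta=h(w)-h(w')$ and $\Delta^+=h(wx)-h(w'x)$, where $w,w'$ have the same length $t<T$ and $x$ is a token. The hypotheses concern only these reachable pairs.

**Lemma 1.** *Suppose that a recurrent model recognizes an automaton at length $T$ with $p$ bits. In each case below, a nonexpansive model of the same width does so with $p'$ bits.*

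*(a) For some $P\succ0$ and $\lambda\ge1$, we always have $\|P^{1/2}\Delta^+\|\le\lambda\|P^{1/2}\Delta\|$. Here $p'=p+T\log\lambda+\frac12\log\operatorname{cond}(P)$.*

*(b) The state consists of $K$ layers, and for some $\Lambda\ge1$ we always have*

$$
\|\Delta^+_j\|\le\|\Delta_j\|+\Lambda\sum_{i<j}\big(\|\Delta_i\|+\|\Delta_i^+\|\big),\qquad j=1,\dots,K.
$$

*Here $p'=p+K\log(8\Lambda T)+2$.*

Case (a) covers incremental quadratic Lyapunov functions, as well as numerical integrators that expand slightly. Case (b) covers stacks of stable layers joined by arbitrary Lipschitz maps. It includes linear recurrent layers with bounded states whose transition matrices have norm at most one and depend in a Lipschitz way on lower layers.

For a stack on binary input, with $2^p$ and $\Lambda$ polynomial in $T$, Theorem 1 gives $T\le N^{3/2}K^2\log^{O(1)}(NT)$. Here $N$ is the total width. Since $K\le N$, we have $N\ge T^{2/7-o(1)}$ at every depth.

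We now return to the Lipschitz RNN.

**Corollary 2.** *Let $N,T\ge2$ and $s=\lceil C\log T\rceil$, with $C$ as in Theorem 1. Drive the unit (1) from a fixed initial state with bits $x_t\in\{0,1\}$, each held for unit time. Suppose that the outputs $y(T)$ for words accepted by $\mathcal H_{s,1}$ are at distance at least $1$ from those for rejected words. Put $\Gamma=\|D\|\,\|U\|\,e^{T\max(\mu,0)}$. Then, for an absolute constant $C'$,*

$$
T\le C'\,N^{3/2}\,\log^3N\,\log^2(T+\Gamma).
$$

Under condition (a) of Theorem 1 of Erichson et al. (2021), we have $\mu<0$, so $\Gamma=\|D\|\|U\|$. If $N\le T^{2/3-\delta}$, the corollary then forces

$$
\|D\|\,\|U\|\ge\exp\big(T^{3\delta/4-o(1)}\big).
$$

No choice of the hidden-to-hidden matrices within that stability region avoids this. The proofs for this section are in Appendix A.3.

## 6 Conclusion

Quadratic stability has a polynomial price in the sequence length, even on tasks that need only logarithmic memory. The worst-case width is $T^{2/3}$ for binary input and rises to $T^2$ for large tokens, up to logarithmic factors. A richer cell cannot reduce this price, whereas a change of norm removes it.

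Three questions remain. Our lower bound requires correctness on every input, and we have not proved an average-case version. The construction in Theorem 2 uses an unrestricted contractive cell, and we do not know whether the single $\tanh$ layer in (1) attains the same exponent. Finally, the logarithmic factors in (4) and (5) do not match.

## A Proofs

### A.1 Proof of Theorem 1

We use the Gaussian Poincaré inequality and Sudakov's inequality in the following form (Boucheron et al., 2013, Chapters 3 and 13). All constants hidden in $O(\cdot)$ are absolute.

**Theorem 3.** *Let $Y$ be a finite nonempty subset of the unit ball of $\mathbb R^N$, let $g$ be a standard Gaussian vector, and put $F=\max_{u\in Y}|\langle u,g\rangle|$. Then $\operatorname{Var}F\le1$. If the points of a nonempty set $Y'\subseteq Y$ are pairwise more than $\delta$ apart, then $\log|Y'|=O((\mathbb EF)^2/\delta^2)$.*

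We also use the volume bound: a ball of radius $R$ in $\mathbb R^N$ has a $\delta$-net with at most $(1+2R/\delta)^N$ points.

**Parameters.** We may assume $p\sqrt N\le T$, since otherwise (4) is immediate. Then $Np\le T^2$ and $\log N\le s\le p$. Set

$$
L=\lceil\tfrac14\log N\rceil+4,\qquad \theta=\frac1{8(L+1)},\qquad \varepsilon=\frac{\theta^2}{100\sqrt N},
$$

$$
J=\lceil8\ln(5N)\rceil+12,\qquad \ell=\lceil C_1Np/s\rceil,\qquad k=2^{\lfloor s/4\rfloor}.
$$

The absolute constant $C_1\ge1$ is fixed in Lemma 3 and does not depend on $C$. We then take $C$ large enough that

$$
s\ge10,\qquad k\ge 240N\ell/\theta^2,\qquad k\ge2J\ell. \tag{6}
$$

This is possible because $k\ge T^{C/4}/2$, while the right-hand sides are bounded by a fixed polynomial in $T$.

**Blocks and labels.** Let $P$ be a polynomial over $\mathbb F$ of degree less than $\ell$. Its *block* consists of $\ell$ instructions listing the coefficients from highest to lowest, with only the last flag set. We pad the block with zeros to a length of

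$$
B=\lceil\ell(s+2)/d\rceil=O(1+Np/d)
$$

tokens. It sends the registers $(z,0)$ to $(P(z),0)$.

For $1\le i\le i_{\max}:=\lfloor T/B\rfloor-1$, let $\mathcal R_i(z)$ be the finite set of hidden states reached by sequences of $i$ blocks that end with registers $(z,0)$. We call $z$ the *label* and $i$ the *stage*. Constant polynomials show that all these sets are nonempty.

At any stage, states with distinct labels $z,z'$ are at least $2^{-p}R$ apart. To see this, append to both words the block of $X-z$, followed by zeros up to length $T$. Exactly one of the resulting words is accepted, and by (3) the distance has not increased.

Let $r_i$ be the least radius of a closed ball that meets $\mathcal R_i(z)$ for at least $k$ labels $z$. The block of $P(X)=X$ preserves labels and maps a ball into a ball of the same radius. Hence

$$
R\ge r_1\ge r_2\ge\dots\ge r_{i_{\max}}\ge2^{-p-1}R. \tag{7}
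$$

The main step is the following.

**Proposition 2.** *If $1\le i_0$ and $i_0+J\le i_{\max}$, then $r_{i_0+J}\le(1-\varepsilon/4)\,r_{i_0}$.*

Until Proposition 2 is proved, suppose that it fails for some $i_0$. Rescale space so that $r_{i_0}=1-\varepsilon/8$. Then $R\le2^{p+1}$, and $r_i^2>(1-3\varepsilon/8)^2>1-\varepsilon$ for $i_0\le i\le i_0+J$. So at each of these stages,

$$
\text{every closed ball of radius }\sqrt{1-\varepsilon}\text{ contains states of fewer than }k\text{ labels.} \tag{8}
$$

Fix one such stage $i$ and a point $c\in\mathbb R^N$. For a label $z$ and a vector $v$, define

$$
Y_c(z)=\{h-c:\ h\in\mathcal R_i(z),\ \|h-c\|\le1\},
$$

$$
\mathcal L_c(v)=\{z:\ |\langle u,v\rangle|>\sqrt\varepsilon\,\|v\|\text{ for some }u\in Y_c(z)\}.
$$

The next lemma shows that few labels extend far in any given direction. As a result, most of the sets $Y_c(z)$ have small nets.

**Lemma 2.** *We have $|\mathcal L_c(v)|<2k$ for every $v$. Moreover, there is a set $\mathcal L_c^*$ of fewer than $5k$ labels such that every $z\notin\mathcal L_c^*$ with $Y_c(z)\neq\emptyset$ has the following properties.*

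1. *Every $u\in Y_c(z)$ satisfies $\|u\|^2>1-\varepsilon$.*
2. *For $\nu=0,\dots,L$, there is a $2^{-\nu}$-net $Y_c^\nu(z)\subseteq Y_c(z)$ with $\log|Y^\nu_c(z)|=O((\varepsilon N+1)4^\nu)$.*

*Proof.* The set $\mathcal L_c(0)$ is empty, so we may assume $\|v\|=\sqrt\varepsilon$. If $\|u\|\le1$ and $|\langle u,v\rangle|>\varepsilon$, then one of $\|u\pm v\|^2$ is less than $1-2\varepsilon+\varepsilon$. Applying (8) at the centers $c\pm v$ proves the first claim.

Let $g$ be a standard Gaussian vector. Put $z$ in $\mathcal L_c^*$ if property 1 fails or if $\Pr[z\in\mathcal L_c(g)]>1/2$. By (8), there are fewer than $k$ labels of the first kind. Since $\mathbb E|\mathcal L_c(g)|<2k$, there are fewer than $4k$ of the second kind.

For any other label, let $F=\max_{u\in Y_c(z)}|\langle u,g\rangle|$. We have $F\le\sqrt\varepsilon\|g\|$ with probability at least $1/2$, and $\|g\|^2\le4N$ with probability at least $3/4$. Thus $F\le2\sqrt{\varepsilon N}$ with probability at least $1/4$. Since $\operatorname{Var}F\le1$, Chebyshev's inequality gives $\mathbb EF\le2\sqrt{\varepsilon N}+2$. By Theorem 3, a maximal $2^{-\nu}$-separated subset of $Y_c(z)$ is a net of the required size. ∎

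For a set $I\subseteq\{1,\dots,k\}$ and matrices indexed by $I\times I$, write

$$
\langle G,G'\rangle_I=\frac1{|I|^2}\sum_{j,j'\in I}G_{jj'}G'_{jj'},\qquad \|G\|_I^2=\langle G,G\rangle_I.
$$

Let $G$ be the Gram matrix of vectors $u_j\in\mathbb R^N$ with $\|u_j\|^2>1-\varepsilon$ for $j\in I$, and let $\Sigma=\operatorname{avg}_{j\in I}u_ju_j^T$. The Welch bound states that

$$
\|G\|_I=\|\Sigma\|_F\ge\frac{\operatorname{tr}\Sigma}{\sqrt N}\ge\frac1{2\sqrt N}. \tag{9}
$$

A *cloud* at stage $i$ consists of $k$ states $h_j\in\mathcal R_i(z_j)$ with distinct labels and a reference point $c$. We require that some point $o$ satisfy $\|h_j-o\|\le1-\varepsilon/8$ for all $j$, and $\|c-o\|\le\varepsilon/8$. The *vectors* of the cloud are $u_j=h_j-c$, and they lie in the unit ball. The next lemma finds a block that decorrelates their Gram matrix.

**Lemma 3.** *Consider a cloud at stage $i$, where $i_0\le i<i_0+J$, with vectors $u_j$ and Gram matrix $G$. There is a block whose application to the states $h_j$ gives, for a suitable reference point, a cloud at stage $i+1$ with vectors $u_j'$ and Gram matrix $G'$, such that the following holds. There is a set of fewer than $\ell$ "bad" indices for which:*

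1. *Every index that is not bad satisfies $\|u_j'\|^2>1-\varepsilon$.*
2. *If $I$ contains no bad index, $|I|\ge k/2$, and $\|u_j\|^2>1-\varepsilon$ for all $j\in I$, then $\langle G,G'\rangle_I\le\frac1{16}\|G\|_I^2$.*

*Proof.* We first list a family of guesses for the new labels. We then choose a polynomial that defeats every guess. Finally, we show that a correlation between $G$ and $G'$ would make one guess succeed. All sets $Y_c$ and $\mathcal L_c$ refer to stage $i+1$.

*Step 1: the guesses.* Take the ball of radius $2^{p+1}+1$ around a fixed reachable state of stage $i+1$, and let $\mathcal C$ be an $\varepsilon/8$-net of it. By the volume bound, we may take $\log|\mathcal C|=O(Np)$. For $c\in\mathcal C$, define

$$
\mathcal D_{c,0}=\bigcup_{z}Y_c^0(z),\qquad
\mathcal D_{c,\nu}=\bigcup_{z}\{u-\tilde u:\ u\in Y_c^\nu(z),\ \tilde u\in Y_c^{\nu-1}(z)\}\quad(1\le\nu\le L),
$$

where the unions run over $z\notin\mathcal L_c^*$ with $Y_c(z)\ne\emptyset$. Lemma 2 gives $\log|\mathcal D_{c,\nu}|\le s+O((\varepsilon N+1)4^\nu)$. Put

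$$
m_\nu=\lceil16\cdot4^{-\nu}\sqrt N/\theta^2\rceil.
$$

A *guess* assigns to each index $j$ a list of at most $5k$ labels. For each $c\in\mathcal C$, our family contains two kinds of guesses.

- The first assigns $\mathcal L_c^*$ to every index.
- The second is specified by a level $\nu\le L$, indices $j_1,\dots,j_{m_\nu}$, and vectors $\zeta_1,\dots,\zeta_{m_\nu}\in\mathcal D_{c,\nu}$. It assigns to $j$ the list $\mathcal L_c(v_j)$, where

$$
v_j=\frac1{m_\nu}\sum_{n=1}^{m_\nu}\langle u_{j_n},u_j\rangle\,\zeta_n. \tag{10}
$$

Since $4^L\le1024\sqrt N$ and $\theta\le1/48$, we have $4^\nu m_\nu\le17\sqrt N/\theta^2=O(N)$. It follows that $\varepsilon N\cdot4^\nu m_\nu\le N$. For fixed $c$ and $\nu$, the logarithm of the number of guesses of the second kind is therefore at most

$$
m_\nu\big(2s+O((\varepsilon N+1)4^\nu)\big)=O(Ns).
$$

So the whole family has at most $2^{C_2Np}$ members, for an absolute constant $C_2\ge1$. We fix $C_1=8C_2$. The family does not depend on the block chosen next.

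*Step 2: the block.* Choose $P$ uniformly among polynomials of degree less than $\ell$. The labels $z_j$ are distinct, so the new labels $z_j'=P(z_j)$ are uniform and $\ell$-wise independent. Say that a guess *hits* $j$ if $z'_j$ belongs to the list assigned to $j$. A fixed guess hits at least $\ell$ indices with probability at most

$$
\binom k\ell\left(\frac{5k}{2^s}\right)^\ell\le\big(5\cdot2^{-s/2}\big)^\ell\le2^{-s\ell/4}\le2^{-2C_2Np}.
$$

By a union bound, this happens for some guess with probability at most $1/4$. Two new labels coincide with probability at most $k^22^{-s}\le1/4$. We can therefore fix $P$ so that the new labels are distinct and *every guess hits fewer than $\ell$ indices*.

Apply the block of $P$ to the states $h_j$ and to the point $o$, obtaining $h_j'$ and $o'$. By (3), $\|h'_j-o'\|\le1-\varepsilon/8$. Hence $o'$ lies in the ball covered by $\mathcal C$. Choose $c\in\mathcal C$ within $\varepsilon/8$ of $o'$ as the new reference point. Then $u'_j=h'_j-c\in Y_c(z'_j)$.

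Call $j$ bad if $z_j'\in\mathcal L_c^*$. The guess of the first kind shows that fewer than $\ell$ indices are bad, and Lemma 2 gives claim 1.

*Step 3: decorrelation.* Let $I$ be as in claim 2. All averages below are over $I$. Put $\Sigma=\operatorname{avg}_ju_ju_j^T$ and $\tau=\|G\|_I=\|\Sigma\|_F$. By (9), $\tau\ge1/(2\sqrt N)$. For every $N\times N$ matrix $Z$,

$$
\operatorname{avg}_j\|Zu_j\|^2=\operatorname{tr}(Z\Sigma Z^T)\le\tau\|Z\|_F^2. \tag{11}
$$

Since $\langle G,G'\rangle_I=\|\operatorname{avg}_ju_j'u_j^T\|_F^2$, we must show that $\|\operatorname{avg}_ju_j'u_j^T\|_F\le\tau/4$.

Let $\hat u_j^\nu$ be a point of $Y_c^\nu(z_j')$ nearest to $u_j'$. Put $\xi_j^0=\hat u_j^0$, and $\xi_j^\nu=\hat u_j^\nu-\hat u_j^{\nu-1}$ for $\nu\ge1$. Then

$$
u_j'=\sum_{\nu=0}^L\xi_j^\nu+e_j,\qquad \xi_j^\nu\in\mathcal D_{c,\nu},\qquad\|\xi_j^\nu\|\le3\cdot2^{-\nu},\qquad\|e_j\|\le2^{-L}\le\frac{\sqrt\tau}{8}.
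$$

By Cauchy–Schwarz and (11), the remainder satisfies

$$
\|\operatorname{avg}_je_ju_j^T\|_F=\max_{\|Z\|_F=1}\operatorname{avg}_j\langle e_j,Zu_j\rangle\le\tau/8. \tag{12}
$$

Now fix $\nu$, and write $\xi_j=\xi_j^\nu$, $m=m_\nu$ and $M=\operatorname{avg}_j\xi_ju_j^T$. Draw $j_1,\dots,j_m$ independently and uniformly from $I$, and define $v_j$ by (10) with $\zeta_n=\xi_{j_n}$. Each $v_j$ is an average of $m$ independent vectors with mean $Mu_j$. Therefore

$$
\mathbb E\operatorname{avg}_j\langle\xi_j,v_j\rangle=\|M\|_F^2,\qquad
\mathbb E\operatorname{avg}_j\|v_j\|^2\le\tau\|M\|_F^2+\frac{9\cdot4^{-\nu}\tau^2}{m}. \tag{13}
$$

For the second estimate, we bounded the squared means by (11), and the variances using $\operatorname{avg}_{j,j'}\langle u_j,u_{j'}\rangle^2=\tau^2$.

For every outcome of the sampling, the lists $\mathcal L_c(v_j)$ form a guess in our family. So $z_j'\notin\mathcal L_c(v_j)$ for all but fewer than $\ell$ indices. For these indices, $|\langle\xi_j,v_j\rangle|\le2\sqrt\varepsilon\|v_j\|$, because $\xi_j$ is an element of $Y_c(z_j')$ or a difference of two such elements. For the exceptional indices, we use $|\langle\xi_j,v_j\rangle|\le9$. Taking expectations and applying (13) and Cauchy–Schwarz gives

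$$
\|M\|_F^2\le2\sqrt{\varepsilon\tau}\,\|M\|_F+6\cdot2^{-\nu}\tau\sqrt{\varepsilon/m}+\frac{18\ell}{k}.
$$

The definitions of $\varepsilon$ and $m$, together with (6) and $\tau\ge1/(2\sqrt N)$, yield

$$
2\sqrt{\varepsilon\tau}\le0.3\,\theta\tau,\qquad
6\cdot2^{-\nu}\sqrt{\varepsilon/m}\le\frac{6\theta^2}{40\sqrt N}\le0.3\,\theta^2\tau,\qquad
\frac{18\ell}{k}\le0.3\,\theta^2\tau^2.
$$

Thus $\chi=\|M\|_F/(\theta\tau)$ satisfies $\chi^2\le0.3\chi+0.6$, which implies $\chi<1$. Summing over the $L+1$ levels and adding (12), we obtain

$$
\|\operatorname{avg}_ju_j'u_j^T\|_F\le(L+1)\theta\tau+\tau/8=\tau/4. \qquad ∎
$$

*Proof of Proposition 2.* A ball attaining $r_{i_0}$ provides a cloud at stage $i_0$, with $c=o$ its center. Apply Lemma 3 a total of $J$ times. Let $u_j^{(n)}$ and $G_n$ be the vectors and Gram matrix after the $n$-th application, for $1\le n\le J$. Let $I$ be the set of indices that are never bad. By (6), $|I|\ge k/2$. Lemma 3 and (9) give

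$$
\|G_n\|_I\ge\frac1{2\sqrt N},\qquad
\|G_{n+1}-G_n\|_I\ge\frac{\langle G_n-G_{n+1},G_n\rangle_I}{\|G_n\|_I}\ge\frac{15}{16}\|G_n\|_I. \tag{14}
$$

Define matrices on $I\times I$ by

$$
(E_n)_{jj'}=1-\tfrac12\big\|u_j^{(n)}-u_{j'}^{(n)}\big\|^2.
$$

Their entries lie in $[-1,1]$. All states of a cloud receive the same block, so (3) implies $E_{n+1}\ge E_n$ entrywise. The entries of $E_n-G_n$ lie in $[0,\varepsilon]$, and $\varepsilon\le\|G_n\|_I/100$. Hence (14) gives

$$
\|E_n\|_I^2\ge\frac1{5N},\qquad\|E_{n+1}-E_n\|_I^2\ge\tfrac12\|E_n\|_I^2.
$$

Let $\psi_n$ be the average of $e|e|$ over the entries $e$ of $E_n$, so that $|\psi_n|\le\|E_n\|_I^2\le1$. For real numbers $e\le e'$, we have $(e'-e)^2\le2(e'|e'|-e|e|)$. It follows that

$$
\psi_{n+1}-\psi_n\ge\tfrac14\|E_n\|_I^2\ge\tfrac14\max\left\{|\psi_n|,\frac1{5N}\right\}.
$$

We count the terms of this increasing sequence in three ranges.

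- At most $1+\ln(5N)/\ln(4/3)$ terms lie in $[-1,-\frac1{5N}]$.
- At most $9$ terms lie in $(-\frac1{5N},\frac1{5N})$.
- At most $1+\ln(5N)/\ln(5/4)$ terms lie in $[\frac1{5N},1]$.

The total is at most $11+8\ln(5N)<J$, which is a contradiction. ∎

*Proof of Theorem 1.* If $1+nJ\le i_{\max}$, then Proposition 2 and (7) give $(1-\varepsilon/4)^n\ge2^{-p-1}$, so $n\le4(p+1)/\varepsilon$. Therefore

$$
i_{\max}\le J\left(1+\frac{4(p+1)}{\varepsilon}\right)=O\big(p\sqrt N\log^3N\big).
$$

Since $T<B(i_{\max}+2)$ and $B=O(1+Np/d)$, the bound (4) follows. ∎

### A.2 Proofs of Theorem 2, Corollary 1 and Proposition 1

We need the following extension theorem (Kirszbraun, 1934).

**Theorem 4.** *Every $\alpha$-Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ extends to an $\alpha$-Lipschitz map on all of $\mathbb R^N$.*

*Proof of Theorem 2.* Put $N_1=\lfloor(N-1)/2\rfloor$, $p_1=\lfloor p/4\rfloor$ and $\eta=\sqrt{6\ln|Q|/N_1}$. For large $C$, we have $\eta\le1/4$.

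*The code.* Choose vectors $e(q)$, $q\in Q$, independently and uniformly from $\{\pm N_1^{-1/2}\}^{N_1}$. By Hoeffding's inequality, a given pair has $|\langle e(q),e(q')\rangle|>\eta$ with probability at most $2|Q|^{-3}$. So we can fix the code such that all squared distances between distinct codewords lie in $[2-2\eta,2+2\eta]$. Put

$$
\rho=\sqrt{(1-\eta)/(1+\eta)}\ge e^{-2\eta}.
$$

*The buffer.* Let $B=1+\lfloor N_1p_1/d\rfloor$, which is at least a constant multiple of $1+Np/d$. A word $v$ with fewer than $B$ tokens has at most $N_1p_1$ bits. Write these bits, in a fixed order, into the binary digits of $N_1$ integers with $p_1$ digits each, leaving unused digits zero. Let $\beta(v)$ be twice the resulting vector. Appending a token translates $\beta(v)$ by a vector that depends only on the token and the length of $v$. Distinct words of the same length have images at least $2$ apart.

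For a word $w$ of length $iB+j$ with $0\le j<B$, let $w^-$ be its first $iB$ tokens and $w^+$ its last $j$ tokens. Define

$$
g(w)=\big(\rho^i\,e(q(w^-)),\ \beta(w^+)\big).
$$

At a given length, $g(w)$ determines $q(w)$, and distinct values of $g$ are at least $\rho^i\sqrt{2-2\eta}$ apart.

We claim that $\|g(wx)-g(w'x)\|\le\|g(w)-g(w')\|$ for words $w,w'$ of equal length. If $j<B-1$, both states undergo the same translation. Suppose $j=B-1$. If $g(w)=g(w')$, then $g(wx)=g(w'x)$. Otherwise both buffers become empty, and

$$
\|g(wx)-g(w'x)\|\le\rho^{i+1}\sqrt{2+2\eta}=\rho^i\sqrt{2-2\eta}\le\|g(w)-g(w')\|.
$$

This proves the claim. All values of $g$ have norm at most $S=1+2^{p_1+1}\sqrt N$. If $c$ is small enough, (5) implies that distinct values at the same length $t\le T$ are separated by at least $e^{-2\eta T/B}\ge2^{-p/4}$.

*The clock.* Let $\alpha=1-\frac1{2T}$ and $V=48ST^{3/2}$. For a word $w$ of length $t\le T$, put

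$$
h(w)=\big(\alpha^tg(w),\ V\alpha^{2t}\big),
$$

padded with a zero if necessary to lie in $\mathbb R^N$. We check that

$$
\|h(wx)-h(w'x)\|\le\alpha\|h(w)-h(w')\| \tag{15}
$$

for all words $w,w'$ of length less than $T$. For equal lengths, this follows from the claim. For unequal lengths, the clock coordinates differ by some $\delta\ge V\alpha^{2T}(1-\alpha^2)\ge V/(8T)$. Then $\alpha^2(1-\alpha^2)\delta^2\ge V^2/(512T^3)\ge4S^2$, and so

$$
\|h(wx)-h(w'x)\|^2\le4S^2+\alpha^4\delta^2\le\alpha^2\delta^2\le\alpha^2\|h(w)-h(w')\|^2.
$$

By (15) and Theorem 4, for each token $x$ the assignment $h(w)\mapsto h(wx)$ extends to an $\alpha$-Lipschitz map $\Phi(\cdot,x)$ on $\mathbb R^N$. This map does not depend on time.

All states have norm at most $2V$, so we may take $R=4V$. Since $\alpha^T\ge1/2$, words of equal length that lead to different automaton states are separated by at least $2^{-p/4-1}$. The ratio of $R$ to this separation is $O(\sqrt N\,T^{3/2}\,2^{p/2})$, which is at most $2^p$ for large $C$. ∎

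*Proof of Corollary 1.* We may assume that $T$ is large. For the lower bound, take $s=\lceil C\log T\rceil$. For large $\kappa$, we have $s\le p$, and $\mathcal H_{s,d}$ has at most $T^\kappa$ states. If $N^*\le T^2$, Theorem 1 gives

$$
T\le\max\big\{(N^*)^{1/2},\ (N^*)^{3/2}/d\big\}\log^{O(1)}T,
$$

which is the stated lower bound. For the upper bound, take $N=\lceil\min\{T^2,(dT)^{2/3}\}\rceil$. Then $\sqrt N(1+pN/d)\ge T$ and $cp\ge\sqrt{\log|Q|}$, so (5) holds. The remaining hypotheses of Theorem 2 hold for large $\kappa$ and $T$. ∎

*Proof of Proposition 1.* Represent the automaton states by vertices of $\{0,1\}^n$. In the circuit, replace AND by $\min$, OR by $\max$, and NOT by $u\mapsto1-u$. Each gate takes $O(1)$ ReLU neurons, is correct on Boolean values, and is 1-Lipschitz in the maximum norm. By induction over the gates, for a fixed token, every gate value is a 1-Lipschitz function of the hidden state in that norm. Hence the cell is nonexpansive in the maximum norm, and so is every composition of cells. The Euclidean bound follows from $\|v\|_\infty\le\|v\|\le\sqrt n\|v\|_\infty$. Distinct vertices are at distance between $1$ and $\sqrt n$, which gives the stated number of bits. ∎

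### A.3 Proofs of Lemma 1 and Corollary 2

*Proof of Lemma 1.* In case (a), put $\tilde h(w)=\lambda^{-t}P^{1/2}h(w)$ for words of length $t$. For each $t$ and $x$, the assignment $\tilde h(w)\mapsto\tilde h(wx)$ is well defined and 1-Lipschitz, so Theorem 4 extends it to $\mathbb R^N$. The new diameters are at most $\lambda_{\max}(P)^{1/2}R$. The new separation is at least $\lambda^{-T}\lambda_{\min}(P)^{1/2}2^{-p}R$. This gives the stated value of $p'$.

In case (b), let $\omega=1/(8\Lambda T)$, and define vectors $f,f^+\in\mathbb R^K$ by $f_j=\omega^j\|\Delta_j\|$ and $f_j^+=\omega^j\|\Delta_j^+\|$. Then, entrywise,

$$
0\le f^+\le f+Z(f+f^+),
$$

where $Z_{ji}=\Lambda\omega^{j-i}$ for $i<j$, and $Z_{ji}=0$ otherwise. Summing over the diagonals gives $\|Z\|\le\Lambda\omega/(1-\omega)\le1/(4T)$. Consequently,

$$
\|f^+\|\le\frac{1+\|Z\|}{1-\|Z\|}\|f\|\le\left(1+\frac1T\right)\|f\|.
$$

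Now apply case (a) with $\lambda=1+1/T$ and the block diagonal matrix $P$ whose $j$-th block is $\omega^{2j}I$. ∎

*Proof of Corollary 2.* Let $\Delta(t)$ be the difference between two solutions of (1) with inputs $x$ and $x'$. Since $\tanh$ is 1-Lipschitz,

$$
\tfrac12\frac{d}{dt}\|\Delta\|^2\le\mu\|\Delta\|^2+\|U\|\,|x-x'|\,\|\Delta\|.
$$

Put $\mu_+=\max(\mu,0)$. By Grönwall's inequality, the rescaled states $e^{-\mu_+t}h(t)$ at integer times form a nonexpansive model, and their diameter at each time $t\le T$ is at most $T\|U\|$. At time $T$, the rescaled states of accepted and rejected words are at least $e^{-\mu_+T}/\|D\|$ apart. The model therefore recognizes $\mathcal H_{s,1}$ with

$$
p=\max\{s,\log(T\Gamma)\}=O(\log(T+\Gamma))
$$

bits. Theorem 1 with $d=1$ completes the proof. ∎
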